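# How Much Luck Survives Rotation? Worst-Case Limits of Fixed-Angle RotationalEval

Claude

*Autonomous unpublished manuscript*

## Abstract

RotationalEval (RE), introduced with TDBench, credits an answer only if it is correct in four rotated views. The accompanying reliability analysis assumes that a guess of accuracy $g$ passes with probability $g^4$. We ask how close any fixed choice of angles can come to this. We consider a uniformly oriented scene and a deterministic guess that is correct on at most $B$ arcs of headings. In the worst case, the four right angles remove no luck once $B\ge4$. For any $k\ge4$ angles and $B\ge k$, we construct a guess that keeps a fraction of its accuracy given by a lattice isoperimetric ratio. This fraction equals $t/(t+k-1)$ when $B=\binom{t+k-1}{k-1}$. Angles in geometric progression, chosen for $B$, attain this floor exactly when $g$ is below a threshold depending only on $k$ ($1/20$ for four views). For all $g\le1/2$, the best angles remove a worst-case fraction $\Theta(B^{-1/(k-1)})$ of the luck, with constants independent of $k$.

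## 1 Introduction

A top-down image remains physically plausible when it is rotated. TDBench (Hou et al., 2025) uses this to test Vision Language Models (VLMs): each question is asked at $0^\circ$, $90^\circ$, $180^\circ$ and $270^\circ$, and RE counts it only if all four answers are correct. The authors then treat the views as conditionally independent and write

$$\mathrm{RE}=\theta r^4+(1-\theta)g^4.$$

Here $\theta$ is the share of known questions, and $r$ and $g$ are the accuracies on known and guessed questions. With two similar equations, this yields an adjusted accuracy $A_{\rm adj}=\theta r$. A chance-level guess among four options should then pass once in 256 questions.

However, the models are run at temperature zero, so rotating an image does not draw a fresh guess. It reads one function of the heading at another point. How much luck RE removes depends on where that function is read and how often it changes.

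We determine how far RE can be improved by changing the angles or adding more of them. Suppose the correct headings form at most $B$ arcs, with $B\ge k\ge4$ for $k$ views. Our main contributions are:

- **A floor for every fixed set of angles.** For each such set we construct a guess that retains an explicit fraction of its accuracy. With any four angles, a chance-level guess on four options can pass with probability $1/16$ using four arcs, and $1/8$ using twenty.
- **Exactly optimal angles.** For small $g$, the angles $0$ and $360^\circ/M^j$ attain the floor, with $M$ chosen from $B$. For $B=4$ and $g\le1/4$, replacing TDBench's $270^\circ$ view by $45^\circ$ lowers the worst-case pass probability from $g$ to $g/4$. No four angles do better.
- **The optimal rate.** For $g\le1/2$, the best angles remove a worst-case fraction between $\frac1{50}B^{-1/(k-1)}$ and $eB^{-1/(k-1)}$ of the luck.

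## 2 Related Works

### 2.1 Consistency-Based Evaluation

MMBench (Liu et al., 2024) requires correct answers under all cyclic shifts of the options, and RE applies a similar rule to the image. Recent work examines what repeated queries can show. Zou et al. (2026) note that a constant answer is perfectly consistent. Khanbayov and Kurban (2026) study agreement and correctness under re-rendering, and Singh and Singh (2026) study what conditionally independent samples identify. Yuan and Yuan (2026) find a blind spot in cyclic averaging over candidate orders. We know of no earlier result that optimizes the angles of an all-views test.

Our model of a guess is motivated by Engstrom et al. (2019). They found that the rotations which fool an image classifier form non-contiguous sets, and they also used randomly sampled transformations for testing.

### 2.2 Isoperimetry in Abelian Groups

Blackburn (1996) showed that an abelian Cayley graph with $N$ vertices and $d$ generators has a node bisector of size $O_d(N^{1-1/d})$, and that this exponent is best possible. The same exponent appears here. Our problem differs in that it constrains the number of arcs of a set, and we obtain exact values as well as constants independent of $d$.

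The extremal shapes come from Macaulay (1927). Our floor adapts the minimal-ratio argument of Petridis (2012). The matching upper bound uses the grid inequality and compression method of Bollobás and Leader (1991).

For larger $g$ we use random generators, as in Alon and Roichman (1994). Hermon and Olesker-Taylor (2023) showed that the spectral gap then has order $N^{-2/d}$ under conditions on the rank, and conjectured edge expansion of order $N^{-1/d}$. The Buser inequality of Klartag et al. (2016) loses a factor $\sqrt d$ in this setting, so we prove the existence statement we need directly (Lemma 10).

## 3 Design of Rotation Tests

### 3.1 Guesses, Designs and Survival

Headings form the circle $\mathbb T=\mathbb R/\mathbb Z$. We write $|\cdot|$ for the measure of a subset of $\mathbb T$, and for the size of a finite set. For one question, let $S$ be the set of headings at which the model answers correctly. A **$(B,g)$-guess** is a union $S$ of at most $B$ half-open arcs with $|S|=g\in(0,1)$.

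A **design** with $k=d+1$ views is a set $\Phi=\{0,\alpha_1,\dots,\alpha_d\}\subset\mathbb T$, with repetitions allowed. The scene's initial heading is uniform. Each view therefore has accuracy $g$, and

$$\mathrm{RE}_\Phi(S)=|\{x\in\mathbb T:x+\Phi\subseteq S\}|.$$

The **survival** of luck under $\Phi$, and its optimum over $k$-view designs, are

$$R(\Phi;B,g)=\sup_{(B,g)\text{-guesses }S}\frac{\mathrm{RE}_\Phi(S)}{g},\qquad R_k(B,g)=\inf_\Phi R(\Phi;B,g).$$

Independent views would give survival $g^{k-1}$. Survival $1$ means that the extra views remove nothing.

### 3.2 The Four Right Angles

**Proposition 1.** *Let $P$ be a distribution on $\{0,1\}^4$ that is invariant under cyclic shifts. There is a union of at most four arcs whose pattern of correct answers under $\{0,\frac14,\frac12,\frac34\}$ has distribution $P$.*

**Proof.** Divide $[0,\frac14)$ into consecutive intervals labelled

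$$0000,\quad1000,\quad1100,\quad1111,\quad1110,\quad1010.$$

These labels represent the six cyclic classes. Give each interval one quarter of the probability of its class. For $x\in[0,\frac14)$ and $j=0,1,2,3$, put $x+j/4$ in $S$ when digit $j$ of the label of $x$ is $1$.

For each $j$, the labels with digit $j$ equal to $1$ are consecutive, so each quadrant contains at most one arc. A uniform heading yields a uniform cyclic shift of a label drawn with its class probability. This has distribution $P$. ∎

TDBench records RE, the mean accuracy $\overline{\mathrm{VE}}$ and the all-wrong rate MA. Averaging over cyclic shifts changes none of them. Every triple it can report is therefore also produced by a model that behaves identically on all questions.

For example, using only the labels $0000$ and $1111$ gives a $(4,g)$-guess with survival $1$. At $g=1/4$, the reliability equations assign this guess $\theta=A_{\rm adj}=1/4$ and $r=1$.

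## 4 Main Results

From now on, $B\ge k\ge4$ and $d=k-1$. Let $E=\{0,e_1,\dots,e_d\}\subset\mathbb Z^d$ and define

$$\rho_d(B)=\max\left\{\frac{|A|}{|A+E|}:\ \emptyset\ne A\subset\mathbb Z^d,\ |A+E|\le B\right\}.$$

Macaulay's theorem describes a maximizer for each $B$. At binomial values of $B$ it is a lattice simplex, and

$$\rho_d\left(\binom{t+d}{d}\right)=\frac{t}{t+d}\qquad(t\ge1).\tag{1}$$

We derive (1) in Appendix B.2.

### 4.1 A Floor for Every Design

**Theorem 2.** *Every $k$-view design satisfies $R(\Phi;B,g)\ge\rho_d(B)$ for all $g\in(0,1)$.*

The guess places short arcs at the points $n_1\alpha_1+\dots+n_d\alpha_d$ for $n\in A+E$. Headings in the arcs indexed by $A$ then pass every view. The proof shows that overlaps between arcs never lower the ratio.

### 4.2 Designs That Attain the Floor

For an integer $M\ge2$, the **geometric design** is

$$\Gamma_M=\{0,M^{-1},M^{-2},\dots,M^{-d}\}.$$

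**Theorem 3.** *Let $M$ be the least integer with $\binom{M-1+d}{d}\ge B$. Then*

$$R_k(B,g)=R(\Gamma_M;B,g)=\rho_d(B)$$

*in each of the following cases:*

- *(a) $g\le0.9/(d\cdot d!)$;*
- *(b) $k=4$, $B=\binom{t+3}{3}$ for some $t\ge1$, and $g\le1/10$;*
- *(c) $k=B=4$ and $g\le1/4$.*

Case (a) holds for every $B$, and its threshold does not shrink as $B$ grows.

### 4.3 Beyond Small Accuracies

**Theorem 4.** *(a) For all $g\le1/2$,*

$$\tfrac1{50}\,B^{-1/d}\le1-R_k(B,g)\le e\,B^{-1/d}.$$

*(b) For all sufficiently large $B$,*

$$1.37\,B^{-1/3}\le1-R_4(B,\tfrac14)\le1.66\,B^{-1/3}.$$

The exact formula does require a threshold that is at least exponentially small in $k$.

**Proposition 5.** *Fix $d$ and $g>2^d/\binom{2d}{d}$. For all sufficiently large $t$ and $B=\binom{t+d}{d}$, every design has $R(\Phi;B,g)>\rho_d(B)$.*

The bound $2^d/\binom{2d}d$ is $2/5$ for four views and $8/35<1/4$ for five.

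## 5 Case Studies

### 5.1 Case Study 1: Four-Option Questions

Table 1 specializes the results to four views. At $g=1/4$, independence predicts $\mathrm{RE}\approx0.0039$, while the right angles allow $\mathrm{RE}=0.25$ in every row.

| Arcs $B$ | Survival floor | RE floor at $g=1/4$ | Optimal angles for $g\le1/10$ (degrees) |
|---|---|---|---|
| 4 | 1/4 | 0.0625 | 0, 45, 90, 180 |
| 10 | 2/5 | 0.100 | 0, 40/3, 40, 120 |
| 20 | 1/2 | 0.125 | 0, 45/8, 45/2, 90 |
| 56 | 5/8 | 0.156 | 0, 5/3, 10, 60 |

*Table 1: Worst-case limits for any four fixed angles. The angles in the first row are also optimal at $g=1/4$.*

### 5.2 Case Study 2: Visual Grounding

TDBench accepts a predicted centre if it lies in the true box, so chance accuracy is the fraction of the image that the box covers. For guesses of accuracy at most $5\%$, Theorem 3(a) gives the exact four-view optimum for every $B\ge4$.

### 5.3 Case Study 3: Adding Views

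By Theorem 4(a), halving the worst-case luck requires $k-1\ge\ln B/\ln(2e)$. Also, $\rho_d(B)\ge1/k$ whenever $B\ge k$. Against guesses with 63 arcs and $g=1/4$, reaching the nominal rate $1/256$ therefore takes at least 64 fixed views.

### 5.4 Case Study 4: Random Headings

Selecting views from a fixed pool of $K$ angles, even randomly or adaptively, does not escape the floor. A heading that passes the whole pool passes every selection, so Theorem 2 applies with $K$ in place of $k$.

In contrast, suppose each view of each question receives an independent uniform heading. The answers are then independent given $S$, and $\mathrm{RE}=|S|^k$ for every $S$. This protocol makes TDBench's independence assumption true by construction.

## 6 Discussion

**Scope of the model.** Our bounds concern answers that vary with the heading, which are the answers RE is meant to filter. A guess that is correct at every heading passes any rotation test. We assume that correctness depends only on the heading, so noise from reshuffling the options is not modelled. Angles other than right angles also require resampling the image or capturing it again.

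**Limitations.** (1) The results are worst-case statements, and we have not measured the correct-heading sets of existing VLMs. (2) The optimal designs depend on $B$. (3) For four views at $g=1/4$, we determine the exact value only at $B=4$. For large $B$, a gap remains between the constants $1.37$ and $1.66$. (4) When $k$ is much larger than $\log B$, Theorem 4(a) says little about how small the survival can be.

## 7 Conclusion

Better angles improve the worst-case behaviour of RotationalEval, but only up to an isoperimetric floor. We determined that floor exactly for low-accuracy guesses, and found the order of the removable fraction of luck for all $g\le1/2$. For any fixed number of fixed angles, this fraction tends to zero as the number of arcs grows. Independent random headings recover the $g^k$ law.

# Appendix

## A The Floor

**Proof of Theorem 2.** Let $A$ attain $\rho=\rho_d(B)$ and put $C=A+E$. Every $A'\subseteq A$ has $|A'+E|\le B$, so $|A'|\le\rho|A'+E|$. Define $\pi:\mathbb Z^d\to\mathbb T$ by $\pi(n)=\sum_jn_j\alpha_j$.

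For a finite $X\subset\mathbb Z^d$ and $n\in X$, define the gap $\gamma_X(n)$ as follows. It is $0$ if a lexicographically later point of $X$ has the same image under $\pi$. Otherwise it is the least $x\in(0,1]$ with $\pi(n)+x\in\pi(X)$. For $0\le\tau\le1$,

$$|\pi(X)+[0,\tau)|=\sum_{n\in X}\min(\tau,\gamma_X(n))=\int_0^\tau\#\{n\in X:\gamma_X(n)>x\}\,dx.$$

For $v\in E$ we have $A+v\subseteq C$, so $\gamma_C(n+v)\le\gamma_A(n)$ for all $n\in A$. Put $A_x=\{n\in A:\gamma_A(n)\le x\}$. Then

$$\#\{n\in C:\gamma_C(n)>x\}\le|C|-|A_x+E|\le\frac{|A|-|A_x|}{\rho}.\tag{2}$$

Let $U=\pi(A)+[0,\tau)$ and $S=\pi(C)+[0,\tau)$. Integrating (2) gives $|U|\ge\rho|S|$. By continuity, we can choose $\tau$ so that $|S|=g$. Then $S$ is a $(B,g)$-guess and $U+\Phi\subseteq S$. Hence $\mathrm{RE}_\Phi(S)\ge\rho g$. ∎

## B Optimality of Geometric Designs

### B.1 Reduction to finite slices

Suppose $\Phi$ lies in the subgroup $G\subset\mathbb T$ of order $N$. For $T\subseteq G$, define the deficit

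$$D(T)=|T|-|\{x\in G:x+\Phi\subseteq T\}|.$$

Given a $(B,g)$-guess $S$, put $\mu=gN$ and $S_u=\{x\in G:x+u/N\in S\}$ for $u\in[0,1)$. Then

$$\int_0^1|S_u|\,du=\mu,\qquad\int_0^1D(S_u)\,du=N\big(g-\mathrm{RE}_\Phi(S)\big).\tag{3}$$

Write $S$ as a union of at most $B$ disjoint arcs. An arc of length $\tau$ contributes $\lfloor N\tau\rfloor$ or $\lfloor N\tau\rfloor+1$ points to each slice. Summing the lower values gives an integer $m\le\mu$ such that

$$m\le|S_u|\le m+B\quad\text{for all }u.\tag{4}$$

A slice can have more than $B$ points, so an isoperimetric bound for sets of size at most $B$ is not enough. The next lemma uses the small slices to compensate for the large ones.

**Lemma 6.** *Let $\mu<B$ and $\eta>0$. Suppose that, writing $s=|T|$,*

- *(H1) $D(T)\ge\eta\min(s,B)$ whenever $s\le B+\mu$;*
- *(H2) $D(T)\ge\eta sB/(B-\mu+s)$ whenever $1\le s\le\mu$.*

*Then $R(\Phi;B,g)\le1-\eta$.*

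**Proof.** Fix $S$, take $m$ from (4), and consider the affine function

$$L(s)=\eta s+\eta(\mu-s)\frac{m}{B-\mu+m}.$$

It is increasing, with $L(\mu)=\eta\mu$ and $L(m+B)=\eta B$.

For $\mu\le s\le m+B$, we therefore have $L(s)\le\eta\min(s,B)$. For $m\le s\le\mu$, replacing $m$ by $s$ in the fraction can only increase it, so $L(s)\le\eta sB/(B-\mu+s)$.

Hence $D(S_u)\ge L(|S_u|)$ for every $u$. Integrating and using (3) gives $N(g-\mathrm{RE}_\Phi(S))\ge\eta\mu$. ∎

### B.2 Comparison with a grid

Now let $\Phi=\Gamma_M$ and $N=M^d$. Let $Q_d=\{0,\dots,M-1\}^d$ be the grid graph, and let $\mathcal N(X)$ denote the set $X$ together with its neighbours.

Level $j$ consists of the points with coordinate sum $j$. Let $\ell_j$ be its size, and put $c_j=\ell_0+\dots+\ell_j$ and $c_{-1}=0$. The sequence $\ell_j$ is a convolution of constant sequences, so it is symmetric and log-concave. In particular, it is unimodal and $\ell_j/c_j$ is non-increasing. For $j\le M-1$,

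$$c_j=\binom{j+d}{d},\qquad\frac{\ell_j}{c_j}=\frac d{j+d}.$$

The *simplicial order* sorts points by level. Within a level, the point with the larger entry at the first differing coordinate comes first. Let $J_a$ be the first $a$ points, and put $b(a)=|\mathcal N(J_a)|$. We use two published facts.

- **Grid isoperimetry** (Bollobás and Leader, 1991). Every $X\subseteq Q_d$ satisfies $|\mathcal N(X)|\ge b(|X|)$. Moreover, $\mathcal N(J_a)$ is an initial segment of the order.
- **Normalized matching** (see Anderson, 1987). A subset occupying a fraction $\lambda$ of level $i$ has at least $\lambda\ell_{i+1}$ neighbours in level $i+1$.

The second fact gives

$$b(c_{i-1}+\lambda\ell_i)\ge c_i+\lambda\ell_{i+1}\tag{5}$$

whenever $i\ge1$, $0\le\lambda<1$ and $\lambda\ell_i$ is an integer.

**Lemma 7.** *Every $A\subseteq G$ satisfies $|A+\Gamma_M|\ge b(|A|)$.*

**Proof.** We use induction on $d\ge1$. For $d=1$ and $A\ne\emptyset$, we have $|A+\{0,1/M\}|\ge\min(|A|+1,M)=b(|A|)$.

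For $d\ge2$, multiplication by $M$ maps $G$ onto the subgroup of order $M^{d-1}$. It maps $\Gamma_M$ onto $\Gamma'=\{0,M^{-1},\dots,M^{-(d-1)}\}$, and its fibres are cycles of length $M$ with step $1/M$. For $0\le h<M$, let $A_h$ be the set of points $y$ whose fibre contains more than $h$ points of $A$. Put $A_{-1}=\emptyset$.

The fibre of $A+\Gamma_M$ over $y$ has more than $h$ points if $y\in A_h+\Gamma'$, by translating a fibre of $A$. The same holds if $y\in A_{h-1}$, by the case $d=1$. Thus

$$|A+\Gamma_M|\ge\sum_{h=0}^{M-1}\max\big(|A_h+\Gamma'|,|A_{h-1}|\big).$$

Let $X\subseteq Q_d$ have as its $h$th layer the initial segment $X_h\subseteq Q_{d-1}$ of size $|A_h|$, and put $X_{-1}=\emptyset$. Then $|X|=|A|$. Since the $X_h$ decrease, layer $h$ of $\mathcal N(X)$ is $\mathcal N(X_h)\cup X_{h-1}$.

Both of these sets are initial segments, so their union has size $\max(|\mathcal N(X_h)|,|A_{h-1}|)$. By induction, this is at most the $h$th term of the sum. Hence $|A+\Gamma_M|\ge|\mathcal N(X)|\ge b(|A|)$. ∎

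**Lemma 8.** *Let $T\subseteq G$.*

- *(i) If $|T|\le c_j<N$, then $D(T)\ge(\ell_j/c_j)|T|$.*
- *(ii) If $1\le j\le d(M-1)/2$ and $c_j\le|T|\le N-c_{j-1}$, then $D(T)\ge\ell_j$.*

**Proof.** Let $A=\{x:x+\Gamma_M\subseteq T\}$. Both claims are immediate if $A$ is empty. Otherwise, write $|A|=(1-\lambda)c_{i-1}+\lambda c_i$ with $i\ge1$ and $0\le\lambda<1$. Lemma 7 and (5) give

$$|T|\ge(1-\lambda)c_i+\lambda c_{i+1}.\tag{6}$$

For (i), this forces $i+\lambda\le j$. Since $c_{h-1}/c_h$ is non-decreasing in $h$, we get $|A|\le(c_{j-1}/c_j)|T|$.

For (ii), the claim is clear if $|A|\le c_{j-1}$. Otherwise $i\ge j$. By symmetry, $N-c_{j-1}=c_{d(M-1)-j}$, so (6) forces $i+\lambda\le d(M-1)-j$. Unimodality now gives $D(T)\ge(1-\lambda)\ell_i+\lambda\ell_{i+1}\ge\ell_j$. ∎

**Proof of (1).** The simplex $\Delta_h=\{n\in\mathbb Z_{\ge0}^d:\sum_jn_j\le h\}$ satisfies $\Delta_{t-1}+E=\Delta_t$, which gives the lower bound. Conversely, for any finite $A$ and large $M$, the map $n\mapsto\sum_jn_jM^{-j}$ embeds $A+E$ in $G$. If $|A+E|\le\binom{t+d}d$, Lemma 8(i) then gives $|A|\le\frac t{t+d}|A+E|$. ∎

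### B.3 The exact value

Take $M$ as in Theorem 3 and put $n=M-1$, so that $c_{n-1}<B\le c_n$. Write $\rho=\rho_d(B)$ and $\eta=1-\rho$.

**Lemma 9.** *If $g\le1/4$, then (H1) holds.*

**Proof.** For $a\le c_{n-1}$, the segment $J_a$ lies in levels at most $M-2$, so $b(a)=|J_a+E|$. On this range $b(a)-a$ is non-decreasing. Indeed, the order is translation invariant, so adding the next point $x$ adds the new point $x+e_d$ to the sumset.

Let $a^*$ be the largest $a\le c_{n-1}$ with $b(a)\le B$. Then $a^*\le\rho B$, and

$$b(a)-a\ge b(a^*+1)-(a^*+1)\ge B-a^*\ge\eta B\qquad(a^*<a\le c_{n-1}).$$

Also $\ell_n\ge\eta B$. If $a^*<c_{n-1}$, this is the last display at $a=c_{n-1}$. Otherwise it follows from $\ell_n=c_n-a^*\ge B-a^*$.

Next, $c_n/N=\prod_{i=1}^d\frac{n+i}{i(n+1)}$, and each factor is at most $1$. Keeping the first three factors gives

$$\frac{c_n}N\le\frac{(n+2)(n+3)}{6(n+1)^2}\le\frac12,\qquad\frac{c_{n-1}}N\le\frac{n(n+2)}{6(n+1)^2}\le\frac16.$$

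Therefore $B+\mu\le N-c_{n-1}$.

Now let $|T|\le B+\mu$ and $a=|T|-D(T)$. Lemma 7 gives $|T|\ge b(a)$. There are three cases.

- If $a\le a^*$, then $a\le\rho\,b(a)\le\rho\min(|T|,B)$, so $D(T)\ge\eta\min(|T|,B)$.
- If $a^*<a\le c_{n-1}$, then $D(T)\ge b(a)-a\ge\eta B$.
- If $a>c_{n-1}$, then $|T|\ge c_n$, and Lemma 8(ii) gives $D(T)\ge\ell_n\ge\eta B$. ∎

**Proof of Theorem 3.** Let $t\in\{n-1,n\}$ be the largest integer with $c_t\le B$. Then $t\ge1$ and $\eta\le d/(t+d)$. We claim that it suffices to show

$$\mu\le c_{j-1}+1+c_t\,\frac{t-j}{t+d}\qquad(0\le j\le t).\tag{7}$$

Taking $j=t$ in (7) gives $\mu<c_t\le B$. For $1\le s=|T|\le\mu$, let $j\le t$ be least with $s\le c_j$. Since $s\ge c_{j-1}+1$, (7) gives $(B-\mu+s)/B\ge(j+d)/(t+d)$. By Lemma 8(i),

$$D(T)\ge\frac{d}{j+d}\,s\ge\frac{\eta sB}{B-\mu+s}.$$

This is (H2). Lemmas 6 and 9 then give $R(\Gamma_M;B,g)\le\rho$, and Theorem 2 gives equality and optimality.

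It remains to check (7). Multiplied by $d!$, its right side is

$$H_j=\big[j(j+1)\cdots(j+d-1)+d!\big]+(t+1)\cdots(t+d-1)\,(t-j).$$

*Case (a).* The bracket is at least $(j+2)^d/3$. For $j=0$ and $j=1$ this follows from $d!\ge2^d/3$ and $2\,d!\ge3^d/3$. For $j\ge2$ it follows from $j(j+1)\ge\frac38(j+2)^2$. Also, $(t+1)\cdots(t+d-1)\ge\frac23(t+2)^{d-1}$.

Put $z=(j+2)/(t+2)$ and $\zeta=z^{d/3}$. Bernoulli's inequality gives $1-\zeta\le\frac d3(1-z)$, so

$$\frac{H_j}{(t+2)^d}\ge\frac{z^d}3+\frac23(1-z)\ge\frac{\zeta^3-2\zeta+2}{d}\ge\frac{0.9}d.$$

Since $\mu\le g(t+2)^d$, this proves (7).

*Case (b).* Here $M=t+1$. With $y=j+1\in[1,M]$,

$$H_j=y^3-y+6+M(M+1)(M-y).$$

If $y<M$, then $M(M-y)\ge y$, so

$$H_j\ge y^3+M^2(M-y)\ge\Big(1-\frac2{3\sqrt3}\Big)M^3>0.6M^3.$$

If $y=M$, then $H_j=M^3-M+6>0.6M^3$. Finally, $6\mu\le0.6M^3$.

*Case (c).* Here $M=2$ and $H_0=H_1=12$, while $6\mu=48g\le12$. ∎

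## C Larger Accuracies

### C.1 An expanding design

**Lemma 10.** *For every prime $N\ge11$ and every $d\ge3$, there are $z_1,\dots,z_d\in\mathbb Z_N$ such that every $T\subseteq\mathbb Z_N$ satisfies*

$$\frac1d\sum_j|T\setminus(T-z_j)|\ge\frac{N^{-1/d}}7\,|T|\Big(1-\frac{|T|}N\Big).$$

**Proof.** Put $\sigma=N^{-1/d}/7$, $q=e^{-2\sigma}$ and $\omega=e^{2\pi i/N}$. For $|w|=1$, define

$$P(w)=\frac{(1-q)^2}{|1-qw|^2}=\frac{1-q}{1+q}\sum_{n\in\mathbb Z}q^{|n|}w^n.$$

The average of $P$ over the $N$th roots of unity is

$$\tanh\sigma\,\coth(N\sigma)\le\sigma+\frac1N\le\Big(\frac17+11^{-2/3}\Big)N^{-1/d}<\frac{N^{-1/d}}e.$$

For independent uniform $z_j$, it follows that $\mathbb E\sum_{\xi\ne0}\prod_jP(\omega^{\xi z_j})<e^{-d}$. Fix a choice for which this sum is below $e^{-d}$.

The logarithmic series gives $\log(1/P(w))=\sum_{n\ge1}\frac{q^n}n|1-w^n|^2$. Hence, for every $\xi\ne0$,

$$\sum_j\sum_{n\ge1}\frac{q^n}n\,|1-\omega^{n\xi z_j}|^2\ge d.$$

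Multiply by $|\widehat{1_T}(\xi)|^2$, using the unitary Fourier transform, and sum over $\xi\ne0$. Parseval's identity yields

$$d\,|T|\Big(1-\frac{|T|}N\Big)\le\sum_j\sum_{n\ge1}\frac{q^n}n\,|T\,\triangle\,(T-nz_j)|.$$

By the triangle inequality, $|T\triangle(T-nz_j)|\le2n|T\setminus(T-z_j)|$. Since $2q/(1-q)\le1/\sigma$, the lemma follows. ∎

### C.2 The rate

**Proof of Theorem 4.** *Upper bounds.* Let $t$ be the largest integer with $\binom{t+d}d\le B$. For $d\ge3$, the AM–GM inequality gives $B<\binom{t+d+1}d\le(t+d)^d/d!$. By Theorem 2,

$$1-R_k(B,g)\le\frac d{t+d}\le\frac d{(d!)^{1/d}}\,B^{-1/d}.$$

The coefficient is at most $e$, and it is below $1.66$ when $d=3$.

*Lower bound in (a).* Choose a prime $N$ with $8B<N<16B$, and put $\alpha_j=z_j/N$ with $z_j$ from Lemma 10. The deficit satisfies $D(T)\ge|T\setminus(T-\alpha_j)|$ for each $j$. By (4), every slice has density at most $5/8$ in $G$. Lemma 10 and (3) give

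$$1-R(\Phi;B,g)\ge\frac17\cdot\frac38\,(16B)^{-1/d}\ge\frac1{50}B^{-1/d}.$$

*Lower bound in (b).* Use $\Gamma_M$ with $d=3$ and $M$ large. For $0<x<2$, inclusion–exclusion gives

$$\frac{c_{\lfloor xM\rfloor}}{M^3}\to F(x)=\frac{x^3-3(x-1)_+^3}6,\qquad\frac{\ell_{\lfloor xM\rfloor}}{M^2}\to F'(x).$$

We need the values

$$F(1.32)=0.366944,\quad F'(1.32)=0.7176,\quad F(1.15)=0.25179\ldots,\quad F'(1.15)=0.6275.$$

First take $B=c_{j_0}$ with $j_0=\lfloor1.32M\rfloor$, and put $\eta=1.92/M$. Then $\mu=N/4<B$. Since $M\ell_{j_0}/c_{j_0}\to1.955\ldots$ and $2F(1.32)+\frac14<1$, Lemma 8 gives (H1).

For (H2), let $1\le s=|T|\le\mu$. For large $M$,

$$\frac{B-\mu+s}B\ge0.3186+2.725\,\frac sN.$$

Suppose $s\le c_{M-1}$. Let $j$ be least with $s\le c_j$, and put $x=(j+3)/M$. Then $MD(T)/s\ge3/x$ and $s/N\ge x^3/6-O(1/M)$, uniformly in $s$. By AM–GM,

$$\frac{MD(T)}s\cdot\frac{B-\mu+s}B\ge\frac3x\,(0.318+0.454x^3)>2.$$

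Suppose instead that $s>c_{M-1}$. Then $N/6\le s\le c_{\lfloor1.15M\rfloor}$, and Lemma 8(i) bounds the same product below by $2.49\cdot0.772>1.92$.

Thus (H2) holds, and Lemma 6 gives $1-R_4(B,\frac14)\ge1.92/M$.

For a general large $B$, take the least $M$ with $c_{j_0}\ge B$. Survival is non-decreasing in $B$, and $M\sim(B/F(1.32))^{1/3}$. Since $1.92\,F(1.32)^{1/3}>1.37$, the bound follows. ∎

### C.3 Why a threshold is needed

**Proof of Proposition 5.** Suppose that some design has survival $\rho=t/(t+d)$. Apply the construction of Appendix A with $A=\Delta_{t-1}$ and $C=\Delta_t$. Equality must hold throughout (2) for almost every $x<\tau$.

Every nonempty proper subset $A'\subset A$ has $|A'|<\rho|A'+E|$. To see this, embed $\Delta_t$ in the subgroup of order $(t+1)^d$ as in the proof of (1), and apply (6) to the image of $A'+E$, using Lemma 7 for the image of $A'$. Here $i\le t-1$, so $c_{i-1}/c_i<\rho$ and $c_i/c_{i+1}\le\rho$. Since $\lambda<1$, the inequality is strict.

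Hence $A_x$ is either $\emptyset$ or $A$ for almost every $x<\tau$. If $A_x=A$, every gap of $C$ is below $\tau$, so $S=\mathbb T$, contradicting $g<1$. Thus $A_x=\emptyset$, and equality in (2) shows that every gap of $C$ is at least $\tau$. It follows that $\tau=g/B$, and that $\pi(v)$ is at distance at least $\tau$ from $0$ for every nonzero $v\in C-C$.

We finish with Minkowski's difference-body argument. Put $h=\lfloor t/2\rfloor$ and $W=\Delta_h-\Delta_h$. Since $W-W\subseteq C-C$, the images of distinct points of $W$ are $\tau$-separated. Therefore $g|W|\le B$.

The set $W$ consists of the integer vectors whose positive and negative parts each sum to at most $h$. Counting by orthants,

$$|W|\sim\sum_{i=0}^d\binom di\frac{h^d}{i!\,(d-i)!}=\binom{2d}d\frac{h^d}{d!}.$$

So $B/|W|\to2^d/\binom{2d}d<g$, which is a contradiction for large $t$. ∎
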